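\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gC}{\hat g_{\mathrm{CTDE}}}
\newcommand{\gCO}{\hat g_{\mathrm{CTDE\text{-}OB}}}
\newcommand{\gD}{\hat g_{\mathrm{DTDE}}}
\newcommand{\gM}{\hat g_{\mathrm{DCCDA}}}
\newcommand{\gMb}{\hat g_{\mathrm{DCCDA}\text{-}b}}

\title{Tight Bounds on the Variance Caused by Communication\\
in Decentralized Multi-agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized multi-agent reinforcement learning, critics can exchange
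messages in place of consulting a centralized critic. Zhu, Dastani and Wang
showed that the resulting policy gradient has at least the variance of the
centralized one, in two models where messages carry all of the senders'
information. Their proofs use the fact that the communicating critic is
\emph{faithful}: its average over messages is the centralized critic. We
determine how much variance faithful critics must add when messages lose
information. For fixed message functions, we strengthen their inequality by an
explicit term, which is exact for independent senders and has a counterpart
for every baseline. For optimally learned message functions, we find the exact
exponential growth rate of the worst-case variance ratio over any finite noisy
channel. If each of $n$ senders encodes one of $k$ local values in one of $L$
symbols, and the receiver has $D$ local values, we show that the normalized
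minimax variance is $(k-1)^n/\big((L-1)^n+nk\ln L/D\big)$ up to universal
constants, for all $n,D\ge2$ and $3\le L\le k$. For even $k$ and large $D$ it is
exactly $\big((k-1)/(L-1)\big)^n$. Explicit message codes attain the bounds.
\end{abstract}

\section{Introduction}

Teams of robots, vehicles or game-playing agents often have to cooperate while
each member sees only part of the environment. Multi-agent reinforcement
learning (MARL) commonly trains such teams with actor-critic methods. Under
Centralized Training and Decentralized Execution (CTDE), the critic sees the
histories and actions of all agents. Under Decentralized Training and
Decentralized Execution (DTDE), it sees those of one agent. Between the two
lies the setting of Decentralized Communicating Critics and Decentralized
Actors (DCCDA), where critics receive encoded messages during training and
actors never communicate \cite{Iqbal,Liu,Zhu}.

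Lyu et al.\ \cite{Lyu} proved that $\Var(\mathrm{CTDE})\ge\Var(\mathrm{DTDE})$.
The main result of Zhu, Dastani and Wang \cite{Zhu} is
$\Var(\mathrm{DCCDA})\ge\Var(\mathrm{CTDE})$. They prove it for perfectly
decodable messages, and for complete messages accompanied by noise that flips a
binary reward. In both cases they first show that the communicating critic
averages to the centralized critic, a property that we call faithfulness, and
then apply Jensen's inequality. Their result gives no size for the gap. It does
not cover messages that lose information, and it leaves open whether a baseline
or a better message function can close the gap.

In this work, we answer these questions for faithful critics.
Theorem~\ref{thm:fixed} adds an explicit term to the inequality of \cite{Zhu},
for arbitrary rewards and arbitrary message functions used independently by the
senders. It also shows how much of the gap survives the best baseline.
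Theorem~\ref{thm:noisy} optimizes the message functions over given noisy
channels, and determines the worst-case ratio
$\Var(\mathrm{DCCDA})/\Var(\mathrm{CTDE})$ up to a factor linear in the number
of senders. Unless the channels can carry the senders' actions without loss,
the ratio itself is exponential. Theorem~\ref{thm:band}, our main result,
treats limited bandwidth with arbitrarily correlated histories. It gives the
minimax variance up to universal constants, and exactly when the senders have
an even number of local values and the receiver has many.

The upper bounds come from three message codes. One of them is optimal for
every sender policy, and its cost depends on the order of interaction among the
agents and not on their number. Faithfulness cannot be dropped from our lower
bounds or from the inequality of \cite{Zhu}: for the critic that minimizes
squared error, the inequality is reversed (Lemma~\ref{lem:two}).

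\section{Related Works}

\paragraph{Learning Communication in MARL.}
MAAC \cite{Iqbal} and GAAC \cite{Liu} feed encoded information from other
agents into individual critics. The closest work to ours is \cite{Zhu}, whose
setting and single-sample gradient estimators we adopt. Xiong and Singh
\cite{Xiong} limit how often agents communicate, whereas we limit what a
message can carry.

\paragraph{Variance Reduction in MARL.}
Kuba et al.\ \cite{Kuba} bound the gap between CTDE and DTDE by a quantity
linear in the number of agents. They also derive the optimal CTDE baseline,
following the single-agent theory \cite{Greensmith}, and \cite{Zhu} gives a
message-dependent version. Later work reduces variance through dependency
structure \cite{Syed} or guidance signals \cite{Yang}. Ebi et al.\ \cite{Ebi}
show that on-policy critics with arbitrary privileged signals give unbiased
gradients, and McAlinden et al.\ \cite{McAlinden} compare advantage estimators
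with and without the histories of uncontrolled teammates. We know of no earlier
lower bound on policy gradient variance that quantifies the effect of a channel
and holds for all message functions.

\paragraph{Estimation under Communication Constraints.}
Several of our tools come from other fields. Theorem~\ref{thm:fixed} applies
the classical projection argument for unbiased estimation \cite{Barankin} to
the spectral decomposition of a product channel \cite{Witsenhausen,Calmon}.
Trace bounds on channels, and an overhead of order $k/L$ for conveying one
sample, appear in Acharya, Canonne and Tyagi \cite{Acharya}. Unbiased
estimation is studied for a single one-bit sender in \cite{BenBasat}, and for
pairwise functions of randomized inputs in \cite{Bell}. Gopalan et al.\
\cite{Gopalan} give spectral and discrepancy bounds on the number of bits that
two parties need to estimate an expectation. Our lower bounds for learned
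messages are also discrepancy arguments with random functions. Our anchor code
uses a guess-and-abort idea familiar from models of inefficient detectors
\cite{Massar}. Our coalescent code combines the additive coalescent
\cite{Aldous} with Ward's formula for merging clusters \cite{Ward}. To our
knowledge, the matching bounds in Theorems~\ref{thm:noisy} and~\ref{thm:band}
and the optimality of the coalescent code are new.

\section{Preliminaries}

\subsection{Multi-Agent Reinforcement Learning}

We work in a Dec-POMDP \cite{Oliehoek} with finite state, action and
observation sets, a finite horizon and a shared reward. Each agent $j$ draws
its action $a_j$ independently from a policy $\pi_j(\cdot|h_j)$, where $h_j$ is
its observation-action history. The policies are fixed. As in \cite{Lyu}, the
joint history and action $(\bm h,\bm a)$ are sampled from the normalized
discounted visitation distribution.

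We fix a receiver $i$ and number the other agents, the senders, $1,\dots,n$. We
write $x=(h_i,a_i)$, $z_j=(h_j,a_j)$ and $z=(z_1,\dots,z_n)$. The centralized
critic is $Q(x,z)=Q^{\bm\pi}(\bm h,\bm a)$. The receiver's score is
$\psi=\nabla_{\theta_i}\log\pi_i(a_i|h_i,\theta_i)$, and $S=\|\psi\|^2$. The
variance of a vector is the trace of its covariance matrix.

\subsection{Policy Gradients under Different Settings}

\paragraph{Policy gradients under CTDE and DTDE.}
The single-sample estimators are $\gC=Q\psi$ and $\gD=\E[Q|x]\psi$. With the
optimal baseline \cite{Kuba}, the CTDE estimator becomes
\[
\gCO=(Q-b^*)\psi,\qquad b^*(h_i,z)=\frac{\E[SQ\mid h_i,z]}{\E[S\mid h_i]},
\]
where $0/0=0$.

\paragraph{Policy gradients under DCCDA.}
The agents may share a random seed $\omega$ that is independent of $(x,z)$.
Sender $j$ chooses a symbol $e_j(z_j,\omega)$ and transmits it over a finite
channel $W_j$. The channels act independently. We write $m$ for all channel
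outputs together with the seed. A stochastic message function is obtained by
placing its coin flips in the seed, which the receiver is free to ignore. The
receiver uses a critic $q(x,m)$ and possibly a baseline $b(h_i,m)$, both
square-integrable:
\[
\gM=q\psi,\qquad \gMb=(q-b)\psi .
\]
Given $z$, the message $m$ is independent of $x$. Hence $\E[\psi|h_i,z,m]=0$,
and a baseline does not change the mean. A \emph{protocol} is a choice of seed,
encoders and critic.

\begin{definition}
A critic, or a protocol, is \emph{faithful} if $\E[q\mid x,z]=Q(x,z)$.
\end{definition}

This is the conclusion of Lemmas 1 and 3 of \cite{Zhu}. It holds exactly when
$q$ and $Q$ have the same mean under every reweighting of the samples $(x,z)$.
A faithful critic can therefore replace the centralized one whatever
distribution the teammates' current histories and actions are drawn from, on
the same support. The DTDE critic does not have this property in general.

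\section{Methods}

We first analyze the variance, giving the senders more freedom at each step.
We then describe the message codes that attain the bounds.

\subsection{Variance Analysis}

\paragraph{Idealistic Communication Setting.}
Let $\bar Q=\E[Q|x,m]$, which is the expected return given the critic's inputs.
The information lost in communication is measured by
$\delta=\E[S(Q-\bar Q)^2]$. The following elementary lemma shows the role of
faithfulness.

\begin{lemma}\label{lem:two}
The estimator $\bar Q\psi$ has the mean of $\gC$, and its variance is
$\Var(\gC)-\delta$. For every faithful critic, $\gM$ has the same mean, and
\[
\Var(\gM)=\Var(\gC)+\E[S(q-Q)^2]\ge\Var(\gC)+\delta .
\]
\end{lemma}
\noindent\textbf{Proof Sketch} (full proof in Appendix~\ref{app:ideal}).
Both identities are Pythagoras' theorem in the norm weighted by $S$.

\medskip
With a perfect decoder, $\bar Q=Q$. So Theorem~1 of \cite{Zhu}, with the
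on-policy value read as $\bar Q$, holds with equality. An unavoidable gap
appears exactly when $\delta>0$.

\paragraph{Non-idealistic Communication Setting.}
Suppose that $m$ consists of messages $m_j\sim f_j^{msg}(\cdot|z_j)$, drawn
independently given $z$, and possibly of further noise that is independent of
everything else. The kernels $f_j^{msg}$ are arbitrary. They include the
channel noise and any seed used by sender $j$ alone.

A \emph{context} is a function $c$ of $\bm h$ that determines $h_i$ and makes
$z_1,\dots,z_n$ conditionally independent. In every Dec-POMDP, $c=\bm h$ is a
context. Given $c$, define an operator on functions of $z_j$ by
\begin{equation}\label{eq:A}
A_j\phi=\E\big[\,\E[\phi(z_j)\mid c,m_j]\;\big|\;c,z_j\big].
\end{equation}
It is self-adjoint for the law of $z_j$ given $c$. It has an orthonormal
eigenbasis $\phi_{j,0}=1,\phi_{j,1},\dots$ with eigenvalues
$1=\sigma_{j,0}\ge\sigma_{j,1}\ge\dots\ge0$. For a multi-index $r$ and a
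function $F(x,z)$, put
\[
\phi_r=\prod_j\phi_{j,r_j},\quad
\sigma_r=\prod_j\sigma_{j,r_j},\quad
F_r=\E[F\phi_r\mid c,a_i],\quad
\Phi(F)=\E\Big[S\sum_{r:\sigma_r>0}\Big(\frac1{\sigma_r}-1\Big)F_r^2\Big].
\]

\begin{theorem}\label{thm:fixed}
For every context, every faithful critic and every baseline,
\begin{align}
\Var(\gM)&\ge\Var(\gC)+\Phi(Q),\label{eq:plain}\\
\Var(\gMb)&\ge\Var(\gCO)+\Phi(Q-b^*).\label{eq:base}
\end{align}
A faithful critic can exist only if $Q_r=0$ whenever $\sigma_r=0$. If $c=h_i$
is a context, this condition is also sufficient, and one faithful critic then
attains equality in \eqref{eq:plain} and, with a suitable baseline, in
\eqref{eq:base}.
\end{theorem}
\noindent\textbf{Proof Sketch} (full proof in Appendix~\ref{app:fixed}).
Faithfulness fixes the inner products of $q$ with the orthogonal functions
$\E[\phi_r|c,m]$, whose squared norms are $\sigma_r$. Bessel's inequality gives
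\eqref{eq:plain}. Optimizing the baseline one coefficient at a time gives
\eqref{eq:base}.

\medskip
Since $\Phi\ge0$, inequality \eqref{eq:plain} contains the variance comparisons
in Theorems 1 and 2 of \cite{Zhu}. The eigenvalues multiply, so a component of
$Q$ that involves many senders is amplified once for each of them. The baseline
that attains \eqref{eq:base} is the message-dependent baseline of \cite{Zhu}.
Even that baseline leaves the gap $\Phi(Q-b^*)$.

\paragraph{Learned Communication Setting.}
We now let the message functions be chosen for the task. Let $p$ be a positive
distribution on $k\ge2$ actions, and let $W$ be a channel with $L$ input
symbols whose rows are not all equal. An encoder $e:[k]\to[L]$ followed by $W$
gives an operator $A_e$ as in \eqref{eq:A}. Let $H(p)$ be the space of
mean-zero functions in $L^2(p)$, and define
\[
\kappa(p,W)=\max_{\nu}\ \lambda_{\min}\big(\E_{e\sim\nu}A_e|_{H(p)}\big)\in(0,1],
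\]
where $\nu$ ranges over distributions on encoders.

Fix such pairs $(p_j,W_j)$ for $j=1,\dots,n$. We say that the agents have a
\emph{common history} if each $h_j$, including $h_i$, determines $\bm h$, as in
Markov games with observed past actions. Consider all common-history problems
in which sender $j$ plays $p_j$ and $\Var(\gC)>0$. Let
\[
\Gamma=\sup_{\text{problems}}\ \inf_{\text{faithful protocols},\,b}\
\frac{\Var(\gMb)}{\Var(\gC)} .
\]

\begin{theorem}\label{thm:noisy}
With $K=\prod_j\kappa(p_j,W_j)$,
\[
\frac1{(2+4nk\ln L)\,K}\le\Gamma\le\frac1K .
\]
For identical senders, $\Gamma^{1/n}\to1/\kappa(p,W)$ as $n\to\infty$.
\end{theorem}
\noindent\textbf{Proof Sketch} (full proof in Appendix~\ref{app:noisy}).
The upper bound follows from Theorem~\ref{thm:fixed}. For the lower bound, the
minimax theorem gives a covariance for each sender of which no encoder retains
more than a fraction $\kappa$. We draw the reward from the Gaussian whose
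covariance is their tensor product. There are only $L^{nk}$ tuples of encoders,
too few for any of them to fit this reward well.

\paragraph{Bandwidth-limited Communication Setting.}
Finally, let each channel be noiseless with $L$ symbols, and allow arbitrary
policies and arbitrarily correlated histories. Consider all problems in which
$|Q|\le1$, $S\le1$, and at every time step each $z_j$ takes at most $k$ values
and $x$ takes at most $D$ values. All of them satisfy $\Var(\gC)\le1$. Define
\[
V=\sup_{\text{problems}}\ \inf_{\text{faithful protocols},\,b}\Var(\gMb),
\qquad
\lambda=\frac{k-1}{L-1},
\qquad
\Lambda=\frac{(k-1)^n}{(L-1)^n+nk\ln L/D}.
\]

\begin{theorem}\label{thm:band}
Let $n\ge1$, $2\le L\le k$ and $D\ge2$.
\begin{enumerate}
\item[(a)] $V\le\lambda^n$. If $k$ is even and $D\ge2\binom{k}{k/2}^n$, then
$V=\lambda^n$.
\item[(b)] $V\ge\Lambda/19$. If $n\ge2$ and $L\ge3$, then also $V\le21\Lambda$.
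\end{enumerate}
If faithfulness is relaxed to $|\E[q|x,z]-Q|\le\epsilon<1$, both lower bounds
hold with an extra factor $(1-\epsilon)^2$.
\end{theorem}
\noindent\textbf{Proof Sketch} (full proof in Appendix~\ref{app:band}).
The functions that average to zero in each $z_j$ form a space of dimension
$(k-1)^n$, of which the messages reveal at most $(L-1)^n$ dimensions. In (a),
the receiver's private observation selects a direction in this space, so the
senders cannot adapt to it. In (b), the reward is the sign of a Gaussian
function, and adapting to it gains the term $nk\ln L/D$. The upper bounds come
from the subset and anchor codes below.

\medskip
When $L$ is a power of two, the exact value in (a) is unchanged if the senders
interact over any number of rounds, each sending at most $\log_2L$ bits in
total (Appendix~\ref{app:exact}).

\subsection{The Message Codes}\label{sec:codes}

\paragraph{The subset code.}
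The seed selects $L-1$ of the sender's $k$ values uniformly. The sender names
its value if it was selected, and otherwise sends the remaining symbol.
Importance sampling, which discards that symbol, costs a factor $k/(L-1)$ per
sender and is exponentially suboptimal in $n$. Lemma~\ref{lem:subset} gives a
decoder that uses the symbol and costs $\lambda$ at every input. The encoders
depend on neither the task nor the policies.

\paragraph{The anchor code.}
The seed guesses the receiver's value $x$ and a few joint values of the
senders, called anchors. A sender that agrees with an anchor names it. Any
other sender transmits one bit about $Q$ for each anchor, assuming that all
other senders agree with that anchor. Each sender can be the exceptional one,
which yields the factor $n$ in $\Lambda$.

\paragraph{The coalescent code.}
A sender with policy $p$ starts with one block for each action. While there are
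$s>L$ blocks, the seed merges blocks $C$ and $C'$ with probability
$(p(C)+p(C'))/(s-1)$. The sender transmits the block that contains its action.

\begin{theorem}\label{thm:code}
If $W$ is noiseless with $2\le L\le k$ symbols, then $\kappa(p,W)=1/\lambda$
for every $p$, and the coalescent code has $\E A_e=I/\lambda$ on $H(p)$. If $p$
is uniform and $W$ is arbitrary, then
\[
\kappa(p,W)=\frac1{k-1}\max_e\Big(\sum_{a,y}\frac{P_e(a,y)^2}{P_e(a)P_e(y)}-1\Big),
\qquad P_e(a,y)=\frac{W(y|e(a))}{k}.
\]
\end{theorem}
\noindent\textbf{Proof Sketch} (full proof in Appendix~\ref{app:code}).
A merge among $s$ blocks removes, in expectation, exactly a fraction $1/(s-1)$
of the remaining variance of every function. The product telescopes to
$1/\lambda$, which matches a trace bound. For uniform $p$, randomly permuting
the actions attains the trace bound.

\begin{corollary}\label{cor:order}
Suppose that the agents have a common history, that each sender has at most $k$
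actions, and that $Q(x,\cdot)$ is a sum of terms involving at most $w$ senders
each. Then the coalescent code has a faithful critic with
\[
\Var(\gM)-\Var(\gD)\le\lambda^{w}\big(\Var(\gC)-\Var(\gD)\big).
\]
\end{corollary}
\noindent\textbf{Proof Sketch} (full proof in Appendix~\ref{app:code}).
Every nonzero coefficient $Q_r$ has $\sigma_r\ge\lambda^{-w}$.

\section{Examples}

We report no experiments. The values below follow from the theorems.

\paragraph{Noisy parity game.}
All agents choose $\pm1$ uniformly, $\psi=a_i$, and the reward is the product
of all actions. Each sender transmits its action over a channel that flips it
with probability $0.1$. Here $\Var(\gC)=1$ and $b^*=0$. By
Theorem~\ref{thm:fixed}, the least variance of a faithful critic, with or
without a baseline, is $0.64^{-n}$. This is about $9.3$ for five senders and
$86.7$ for ten. Jensen's inequality alone gives the lower bound $1$.

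\paragraph{Saving one bit.}
Let ten senders encode $k=16$ values in $L=8$ symbols. For large $D$,
Theorem~\ref{thm:band} gives $V=(15/7)^{10}\approx2041$. With a common history
and pairwise interactions, Corollary~\ref{cor:order} bounds the variance ratio
by $(15/7)^2<4.6$ for any number of senders.

\section{Conclusions}

We have turned the inequality $\Var(\mathrm{DCCDA})\ge\Var(\mathrm{CTDE})$ into
tight quantitative bounds. In the worst case, reproducing a centralized critic
from lossy messages multiplies the variance once for each sender, whatever the
baseline and the message functions. The bounds measure the cost of
faithfulness. They do not apply to critics such as $\bar Q$, which give it up
and have lower variance. Our upper bounds assume exact values of $Q$ and a
shared seed. Without a seed, $A_j$ has rank at most $L$ and a faithful critic
may not exist. We have not determined $V$ up to constants when $L=2$ or $n=1$
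and $D(L-1)^n$ is much smaller than $nk\ln L$. That case, and the effect of
critic approximation error, remain for future work.

\newpage
\appendix
\section*{Appendix}

The proofs use the following notation.
\begin{itemize}
\item $x=(h_i,a_i)$ and $z_j=(h_j,a_j)$ are the local values of the receiver
and of sender $j$. The weight $S$ is a function of $x$.
\item For functions on a probability space, $\langle F,G\rangle=\E[FG]$,
$\|G\|^2=\E[G^2]$ and $\|G\|_1=\E|G|$.
\item $\one$ is the all-ones vector and $\one_C$ is the indicator vector of a
set $C$.
\item $M\preceq M'$ means that $M'-M$ is positive semidefinite.
\end{itemize}

\section{Proofs for the Idealistic Communication Setting}\label{app:ideal}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Since $\psi$ is a function of $x$, we have $\bar Q\psi=\E[Q\psi|x,m]$. For a
faithful critic we also have $Q\psi=\E[q\psi|x,z]$. So the three means agree,
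and the law of total variance gives both identities. Given $(x,m)$, the value
$\bar Q$ minimizes the conditional squared error to $Q$. Multiplying by $S$ and
averaging gives $\E[S(q-Q)^2]\ge\delta$.
\end{proof}

Taking an empty message recovers the comparison of \cite{Lyu}:
\begin{equation}\label{eq:lyu}
\Var(\gC)-\Var(\gD)=\E\big[S(Q-\E[Q|x])^2\big].
\end{equation}

\section{Proofs for the Non-idealistic Communication Setting}\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
All estimators in the theorem have the same mean, so it suffices to compare
second moments. Given $(c,a_i)$, the pairs $(z_j,m_j)$ are independent and
their law does not depend on $a_i$. Hence
\[
\bar\phi_r:=\E[\phi_r\mid c,a_i,m]=\prod_j\E[\phi_{j,r_j}\mid c,m_j].
\]
By \eqref{eq:A} and independence,
\begin{equation}\label{eq:orth}
\E[\bar\phi_r\mid c,a_i,z]=\sigma_r\phi_r,
\qquad
\E[\bar\phi_r\bar\phi_{r'}\mid c,a_i]=\sigma_r\,1\{r=r'\}.
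\end{equation}

Let $Y$ be any square-integrable function of $(x,m)$, and let $F=\E[Y|x,z]$.
The context is a function of $(x,z)$, and $x$ is a function of $(c,a_i)$.
Therefore
\[
F_r=\E[Y\phi_r\mid c,a_i]=\E[Y\bar\phi_r\mid c,a_i].
\]
If $\sigma_r=0$, then $\bar\phi_r=0$ and so $F_r=0$. With $Y=q$, this is the
necessary condition in the theorem. Bessel's inequality and Parseval's identity
give
\begin{equation}\label{eq:bessel}
\E[Y^2\mid c,a_i]\ge\sum_{\sigma_r>0}\frac{F_r^2}{\sigma_r},
\qquad
\E[F^2\mid c,a_i]=\sum_{\sigma_r>0}F_r^2 .
\end{equation}
Take $Y=q$ and $F=Q$, subtract, multiply by $S$ and average. This proves
\eqref{eq:plain}.

Next take $Y=q-b$. Then $F=Q-\tilde b$, where
$\tilde b=\E[b|x,z]=\E[b|h_i,z]$. The coefficients $\tilde b_r$ depend only on
$c$. Among real numbers $\beta$, the quantity $\E[S(Q_r-\beta)^2|c]$ is
minimized by $\E[SQ_r|c]/\E[S|c]$. By linearity, this minimizer is the
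coefficient $b^*_r$ of $b^*$, and it vanishes when $\sigma_r=0$. Thus
\[
\E[S(q-b)^2]
\ge\E\Big[S\sum_{\sigma_r>0}\frac{(Q_r-b_r^*)^2}{\sigma_r}\Big]
=\E[S(Q-b^*)^2]+\Phi(Q-b^*),
\]
which proves \eqref{eq:base}.

Finally, let $c=h_i$ and assume the necessary condition. Then
\[
q^*=\sum_{\sigma_r>0}\frac{Q_r}{\sigma_r}\bar\phi_r,
\qquad
b=\sum_{\sigma_r>0}\frac{b^*_r}{\sigma_r}\bar\phi_r
=\frac{\E[Sq^*\mid h_i,m]}{\E[S\mid h_i]}
\]
are functions of $(x,m)$ and of $(h_i,m)$, respectively. By \eqref{eq:orth},
$q^*$ is faithful, and both $q^*$ and $q^*-b$ give equality in
\eqref{eq:bessel}.
\end{proof}

We record one consequence. Let $c=h_i$ be a context, and suppose that
$\sigma_r\ge\sigma$ whenever $Q_r\neq0$, where $0<\sigma\le1$. The index $r=0$
contributes nothing to $\Phi$, and $Q_0=\E[Q|x]$. So \eqref{eq:lyu} gives
$\Phi(Q)\le(1/\sigma-1)(\Var(\gC)-\Var(\gD))$. The critic $q^*$ therefore
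satisfies
\begin{equation}\label{eq:amp}
\Var(\gM)-\Var(\gD)\le\frac1\sigma\big(\Var(\gC)-\Var(\gD)\big).
\end{equation}

\section{Proofs for the Learned Communication Setting}\label{app:noisy}

The remaining lower bounds use one-step \emph{test games}. The receiver
observes a state $u$, uniform on a finite set. It plays $a_i\in\{\pm1\}$ with
probability proportional to $\exp(\theta a_i)$, at $\theta=0$, so $\psi=a_i$
and $S=1$. The senders observe nothing and play $z_j\sim p_j$. The reward is
$a_if(u,z)$, so $\gC=f(u,z)$. For a tuple $e=(e_1,\dots,e_n)$ of deterministic
encoders, let $A_e=\bigotimes_jA_{e_j}$ act on the variable $z$. There are
$L^{nk}$ such tuples.

\begin{lemma}\label{lem:witness}
In a test game, take any protocol and baseline, and let
$\tilde f=\E[\gMb|u,z]$. For every mean-zero function $G(u,z)$,
\[
\langle G,\tilde f\rangle^2
\le\Var(\gMb)\;\E\big[\E[G|u,m]^2\big]
\le\Var(\gMb)\,\max_e\langle G,A_eG\rangle .
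\]
If $|\E[q|x,z]-Q|\le\epsilon$, then $|\tilde f-f|\le\epsilon$. In particular,
$\tilde f=f$ for a faithful protocol.
\end{lemma}
\begin{proof}
The centered estimator $\gMb-\E\gMb$ is a function of $(u,a_i,m)$, and $a_i$ is
independent of $(u,z,m)$. Hence
\[
\langle G,\tilde f\rangle=\E\big[(\gMb-\E\gMb)\,\E[G|u,m]\big],
\]
and the Cauchy--Schwarz inequality gives the first bound. Fixing the seed fixes
a tuple $e$ and leaves the law of $(u,z)$ unchanged. The conditional second
moment of $\E[G|u,m]$ is then $\langle G,A_eG\rangle$, which gives the second
bound. Finally, $\E[a_ib|u,z]=0$, so $\tilde f-f=\E[a_i(\E[q|x,z]-Q)\mid u,z]$.
\end{proof}

The next lemma is a standard maximal inequality.

\begin{lemma}\label{lem:gauss}
Let $\xi$ be a standard Gaussian vector. Let $B_1,\dots,B_J$ be positive
semidefinite, with trace at most $\tau$ and operator norm at most $s>0$. Then
$\E\max_l\xi^\top B_l\xi\le2\tau+4s\ln J$.
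\end{lemma}
\begin{proof}
We have $-\ln(1-t)\le2t$ on $[0,1/2]$. Taking the product over the eigenvalues
$\beta$ of $B_l$,
\[
\E\exp\Big(\frac{\xi^\top B_l\xi}{4s}\Big)
=\prod_\beta\Big(1-\frac{\beta}{2s}\Big)^{-1/2}
\le\exp\Big(\frac{\tau}{2s}\Big).
\]
By Jensen's inequality, the expected maximum is at most
$4s\ln\big(J\exp(\tau/2s)\big)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
We first check that $\kappa>0$. Let $\phi\in H(p)$ have $\phi(a)\neq0$. Choose
two input symbols with different rows of $W$. Encode $a$ by the first and all
other actions by the second. For an output $y$, the expectation of $\phi$ times
the indicator of $y$ is $p(a)\phi(a)$ times the difference of the two rows at
$y$. So $\langle\phi,A_e\phi\rangle>0$, and the uniform mixture of all encoders
is positive definite.

\emph{Upper bound.} Each sender uses its own independent seed to draw an
encoder from the optimal $\nu$. Then $c=h_i$ is a context, $A_j=\E_\nu A_e$,
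and all $\sigma_r\ge K$. Inequality \eqref{eq:amp} gives
$\Var(\gM)\le\Var(\gC)/K$.

\emph{Lower bound.} The least eigenvalue of a self-adjoint operator $A$ is the
minimum of $\tr(\Sigma A)$ over $\Sigma\succeq0$ with $\tr\Sigma=1$. The
minimax theorem for bilinear functions on compact convex sets gives such an
operator $\Sigma_j$ on $H(p_j)$ with $\tr(\Sigma_jA_{e_j})\le\kappa(p_j,W_j)$
for every $e_j$. Let $\Sigma=\bigotimes_j\Sigma_j$ and $G=\Sigma^{1/2}\xi$,
where $\xi$ is standard Gaussian on $\bigotimes_jH(p_j)$. Then $\E\|G\|^2=1$.
Each operator $\Sigma^{1/2}A_e\Sigma^{1/2}$ has trace, and hence norm, at most
$K$. Lemma~\ref{lem:gauss} gives
\[
\E\max_e\langle G,A_eG\rangle\le(2+4nk\ln L)\,K\;\E\|G\|^2 .
\]
Since $G\ne0$ almost surely, some nonzero realization satisfies this inequality
without the expectations. Take the test game with constant $u$ and $f=G$. It
has a common history, and $\Var(\gC)=\|G\|^2$. By Lemma~\ref{lem:witness},
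every faithful protocol and baseline satisfy
\[
\frac{\Var(\gMb)}{\Var(\gC)}
\ge\frac{\|G\|^2}{\max_e\langle G,A_eG\rangle}
\ge\frac1{(2+4nk\ln L)K}.\qedhere
\]
\end{proof}

\section{Proofs for the Bandwidth-limited Communication Setting}\label{app:band}

The four subsections together prove Theorem~\ref{thm:band}. All agents know the
time step, so the upper bounds treat each time step separately. We pad the
ranges of $z_j$ and $x$ to exactly $k$ and $D$ values, and set $Q=0$ on
impossible combinations. The lower bounds use test games with uniform $p_j$ and
$|f|\le1$.

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:band}(a)}

The case $L=k$ is immediate, so let $L<k$. Put $\ell=L-1$ and $d=k-\ell\ge2$,
and note that $k\ge3$. Consider one sender with value $a\in[k]$. Let $T$ be the
random $\ell$-subset selected by the seed. From $T$ and the message, the
receiver forms the vector
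\[
v=\begin{cases}
\lambda\one_{\{a\}}+\alpha\one,&a\in T,\\[2pt]
\dfrac\lambda d\one_{[k]\setminus T}+\beta\one,&a\notin T,
\end{cases}
\qquad
\alpha=-\frac1{\ell k(k-2)},\quad
\beta=\frac{k-1}{kd(k-2)}-\frac\lambda k .
\]

\begin{lemma}\label{lem:subset}
For every $a$ we have $\E v=\one_{\{a\}}$. Moreover,
$\E[vv^\top]\preceq\operatorname{diag}(w)$ for some vector $w\ge0$ with
$\sum_yw_y=\lambda$.
\end{lemma}
\begin{proof}
Substituting $\lambda=(k-1)/\ell$ and $\ell+d=k$ gives
\begin{equation}\label{eq:ids}
\ell\alpha+d\beta=-\frac{d-1}{\ell},
\qquad
\ell\alpha+\frac{\ell\beta}{k-1}+\frac{d-1}{d(k-2)}=0 .
\end{equation}
Let $\rho=(d-1)/(k-1)$ and $\rho'=(d-2)/(k-2)$, so that
$\lambda\rho=(d-1)/\ell$. Let $a,y,y'$ be distinct. Given $a\notin T$, the
probability that $y\notin T$ is $\rho$, and the probability that $y,y'\notin T$
is $\rho\rho'$. The first identity in \eqref{eq:ids} gives
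\[
k\,\E v_y=\ell\alpha+d\beta+\lambda\rho=0,
\qquad
k\,\E v_a=\ell\alpha+d\beta+\ell\lambda+\lambda=k .
\]
For $M=\E[vv^\top]$ we have
\begin{align*}
kM_{ay}&=\ell\alpha^2+d\beta^2+\ell\lambda\alpha+\lambda\beta(1+\rho)+\lambda^2\rho/d,\\
kM_{yy'}&=\ell\alpha^2+d\beta^2+2\lambda\beta\rho+\lambda^2\rho\rho'/d .
\end{align*}
Since $1-\rho=\ell/(k-1)$ and $1-\rho'=\ell/(k-2)$, the difference is $\lambda$
times the left side of the second identity in \eqref{eq:ids}. So all
off-diagonal entries of $M$ are equal, and
$M=\operatorname{diag}(w)+\mu\one\one^\top$ for some $w$ and $\mu$.

Let $\Pi=I-\one\one^\top/k$. Computing $\tr(\Pi M\Pi)=\E[v^\top\Pi v]$ in two
ways,
\[
\Big(1-\frac1k\Big)\sum_yw_y
=\lambda^2\Big[\frac\ell k\Big(1-\frac1k\Big)+\frac dk\Big(\frac1d-\frac1k\Big)\Big]
=\frac{\lambda^2\ell}{k}.
\]
Hence $\sum_yw_y=\lambda$. The variable $\one^\top v$ has mean $1$. Its two
values, $\lambda-\frac1{\ell(k-2)}$ and $\frac{k-1}{d(k-2)}$, lie in
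$[0,\lambda]$. Therefore $\lambda+k^2\mu=\E(\one^\top v)^2\le\lambda$, so
$\mu\le0$. It follows that $0\preceq M\preceq\operatorname{diag}(w)$, and in
particular $w\ge0$.
\end{proof}

Use independent subsets for the senders. Let $v_j$, $M_j$ and $w_j$ be the
objects of Lemma~\ref{lem:subset} for sender $j$. View $Q(x,\cdot)$ as a vector
$Q_x\in(\mathbb R^k)^{\otimes n}$, and set
$q=Q_x^\top(v_1\otimes\dots\otimes v_n)$. Then $\E[q|x,z]=Q(x,z)$. Tensor
products preserve the order of positive semidefinite matrices, so
\[
\E[q^2|x,z]=Q_x^\top\Big(\bigotimes_jM_j\Big)Q_x
\le Q_x^\top\Big(\bigotimes_j\operatorname{diag}(w_j)\Big)Q_x\le\lambda^n .
\]
Since $S\le1$, we conclude that $V\le\lambda^n$.\qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:band}(a)}\label{app:exact}

Let $u=(u_1,\dots,u_n)$, where the $u_j:[k]\to\{\pm1\}$ are independent and
uniform among functions with sum zero. Then $x$ takes $2\binom{k}{k/2}^n$
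values. Put $f=G=\prod_ju_j(z_j)$, which has mean zero and $\|f\|=1$.

Fix the seed. The messages partition $[k]^n$ into rectangles
$C_1\times\dots\times C_n$. Write $\rho_j=|C_j|/k$. Since
$\E[u_j(a)u_j(a')]=-1/(k-1)$ for $a\ne a'$, the average of $u_j$ over a
nonempty set $C_j$ has second moment $(1-\rho_j)/(\rho_j(k-1))$. A rectangle
has probability $\prod_j\rho_j$, and does not depend on $u$. Hence, given the
seed,
\begin{equation}\label{eq:rect}
\E\big[\E[G|u,m]^2\big]=\frac1{(k-1)^n}\sum_{\text{rectangles}}\ \prod_j(1-\rho_j).
\end{equation}
The sum factorizes over senders. Each sender has at most $L$ blocks, whose
masses add to $1$, so the sum is at most $(L-1)^n$. Also
$\langle G,\tilde f\rangle\ge1-\epsilon$. Lemma~\ref{lem:witness} gives
$\Var(\gMb)\ge(1-\epsilon)^2\lambda^n$.\qed

\paragraph{Several rounds.}
Let $L$ be a power of two. Suppose that the senders take turns writing bits on
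a board that everyone can read, at most $\log_2L$ bits each. The board and the
seed determine who writes next. Fix the seed, and pad the protocol with dummy
bits to a full binary tree in which each sender owns exactly $\log_2L$ bits of
every path. Each of the $L^n$ leaves corresponds to a possibly empty rectangle,
where $C_j$ is the set of values consistent with the bits of sender $j$.

For a set $U$ of senders, run the protocol with the senders outside $U$ writing
uniform random bits. The leaf probabilities add to $1$, which gives
$\sum_{\text{leaves}}\prod_{j\in U}\rho_j=L^{n-|U|}$. Therefore
\[
\sum_{\text{leaves}}\prod_j(1-\rho_j)=\sum_U(-1)^{|U|}L^{n-|U|}=(L-1)^n .
\]
Empty rectangles contribute nonnegative terms, so \eqref{eq:rect} is again at
most $\lambda^{-n}$. The first inequality of Lemma~\ref{lem:witness} and its
bound on $\tilde f-f$ use only the independence of $a_i$ from $(u,z,m)$. The
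same lower bound follows.

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:band}(b)}

Let $u$ take $D'=\lfloor D/2\rfloor\ge D/3$ values. Let $\mathcal H$ be the
space of functions of $(u,z)$ that average to zero in each $z_j$. Its dimension
is $d_0=D'(k-1)^n$. The channels are noiseless, so each $A_e$ restricts to an
orthogonal projection on $\mathcal H$ of rank at most $D'(L-1)^n$.

Let $G$ be standard Gaussian on $\mathcal H$. Lemma~\ref{lem:gauss} gives
\[
\E\max_e\langle G,A_eG\rangle\le\tau_0:=2D'(L-1)^n+4nk\ln L .
\]
By symmetry, all values $G(u,z)$ have the same variance, which must be
$\E\|G\|^2=d_0$. Hence $\E\|G\|_1^2\ge(\E\|G\|_1)^2=2d_0/\pi$. Comparing
expectations, some nonzero realization satisfies
\[
\max_e\langle G,A_eG\rangle\le\frac{\pi\tau_0}{2d_0}\|G\|_1^2 .
\]
Take $f=\operatorname{sign}G$, so that
$\langle G,\tilde f\rangle\ge(1-\epsilon)\|G\|_1$. By Lemma~\ref{lem:witness},
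\[
\frac{\Var(\gMb)}{(1-\epsilon)^2}\ge\frac{2d_0}{\pi\tau_0}
=\frac{(k-1)^n}{\pi\big((L-1)^n+2nk\ln L/D'\big)}
\ge\frac{\Lambda}{6\pi}.
\]
Since $6\pi<19$, the bound follows.\qed

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:band}(b)}

Let $n\ge2$ and $L\ge3$. If $(L-1)^n\ge nk\ln L/D$, part (a) gives
$V\le\lambda^n\le2\Lambda$. So assume that
\begin{equation}\label{eq:regime}
(L-1)^n<nk\ln L/D .
\end{equation}
Let $B=\lfloor\log_2(2L/3)\rfloor\ge1$. Then $2^B\le2L/3$ and
$B\le2^{B-1}\le L/3$. Hence $B+2^B\le L$ and $k-B\ge2k/3$. Also
$L<3\cdot2^B\le6^B$, so $\ln L<2B$.

We now specify the anchor code. Identify each sender's values with
$\mathbb Z_k$. The seed contains a uniform guess $x^*$ of the receiver's value
and an independent uniform $y\in\mathbb Z_k^n$. The anchors are $y+t\one$ for
$t=0,\dots,B-1$. Sender $j$ acts as follows.
\begin{itemize}
\item If $z_j=y_j+t$ for one of these $t$, it sends $t$.
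\item Otherwise it sends $B$ random signs $s_{j,0},\dots,s_{j,B-1}$. The mean
of $s_{j,t}$ is the value of $Q(x^*,\cdot)$ at the anchor $y+t\one$ with its
$j$th coordinate replaced by $z_j$. This is possible because $|Q|\le1$.
\end{itemize}
The code uses $B+2^B\le L$ symbols.

The receiver declares a \emph{hit} if $x=x^*$, exactly one sender $j$ sent
signs, and all other senders sent the same $t$. The vector $z-y$ is uniform, so
for every $(x,z)$ a hit has probability
\[
P=\frac{nB(k-B)}{Dk^n}.
\]
Set $q=s_{j,t}/P$ on a hit, and $q=0$ otherwise. On a hit, $s_{j,t}$ has mean
$Q(x,z)$. So $q$ is faithful and $\E[q^2|x,z]=1/P$.

It remains to bound $1/P$. From \eqref{eq:regime}, $D\ge2$ and $\ln L\le L-1$,
we get $2^{n-1}\le(L-1)^{n-1}<nk/2$. Thus $k>2^n/n\ge n-1$, so $k\ge n$. As
$k\ge3$, it follows that $(k/(k-1))^n\le(k/(k-1))^k\le27/8$. Therefore
\[
V\le\frac1P\le\frac{27}{8}\cdot2\cdot\frac32\cdot\frac{D(k-1)^n}{nk\ln L}
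\le\frac{81}{4}\Lambda<21\Lambda,
\]
where the third inequality uses \eqref{eq:regime}.\qed

\section{Proofs for the Message Codes}\label{app:code}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
The space $H(p)$ has dimension $k-1$, and the least eigenvalue is at most the
average one. Hence
\begin{equation}\label{eq:trace}
\kappa(p,W)\le\frac1{k-1}\max_e\tr\big(A_e|_{H(p)}\big).
\end{equation}
For a noiseless channel, $A_e|_{H(p)}$ is a projection of rank at most $L-1$,
so $\kappa\le1/\lambda$.

Fix $\phi\in H(p)$, and consider a stage of the coalescent with $s$ blocks. Let
$P_1,\dots,P_s$ be their masses and $\mu_1,\dots,\mu_s$ the means of $\phi$ on
them. Then $\sum_lP_l\mu_l=0$, and the variance retained by the partition is
$R=\sum_lP_l\mu_l^2$. The merge probabilities add to $1$, since each block lies
in $s-1$ pairs. Merging blocks $l$ and $l'$ decreases $R$ by
$P_lP_{l'}(\mu_l-\mu_{l'})^2/(P_l+P_{l'})$. The expected decrease is therefore
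\[
\frac1{s-1}\sum_{l<l'}P_lP_{l'}(\mu_l-\mu_{l'})^2=\frac{R}{s-1}.
\]
Initially $R=\|\phi\|^2$, and at the end $R=\langle\phi,A_e\phi\rangle$. So
\[
\E\langle\phi,A_e\phi\rangle=\|\phi\|^2\prod_{s=L+1}^k\frac{s-2}{s-1}
=\frac{\|\phi\|^2}{\lambda}.
\]
A self-adjoint operator is determined by its quadratic form, so
$\E A_e=I/\lambda$ on $H(p)$.

Now let $p$ be uniform and $W$ arbitrary. The matrix of $A_e$ has entries
$\sum_yP_e(y|a)P_e(a'|y)$, where outputs of probability zero are omitted. Its
trace on $H(p)$ is therefore the expression in parentheses in the theorem.
Compose a maximizing encoder with a uniformly random permutation of the
actions. The averaged operator has the same trace and commutes with all
permutations. It is thus a multiple of the identity on $H(p)$, and attains
\eqref{eq:trace}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
The history is common, so $c=h_i$ is a context and the receiver knows each
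$\pi_j(\cdot|h_j)$. Each sender runs the coalescent code on the support of that
distribution, with its own independent seed. It merges nothing if the support
has at most $L$ actions. By Theorem~\ref{thm:code}, all eigenvalues of $A_j$
are at least $1/\lambda$. A term that involves at most $w$ senders is
orthogonal to every $\phi_r$ for which $r$ has more than $w$ nonzero entries.
Hence $\sigma_r\ge\lambda^{-w}$ whenever $Q_r\ne0$, and \eqref{eq:amp} gives
the claim.
\end{proof}

\end{document}
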